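# A Short Proof that Two Scatter Matrices Separate Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oja, Sirkiä and Eriksson (2006) showed that whitening with one scatter matrix and rotating to the eigenvectors of a second one recovers the independent components up to signs. The assumptions are that the mixing matrix has full rank, both scatter matrices are diagonal at the sources, and the resulting kurtosis values are distinct. We derive this theorem from one matrix identity, with no singular value decomposition and no uniqueness theorem for eigenvectors. The shortest earlier argument known to us quotes such a uniqueness theorem, which we show to be a special case of the result being proved. Removing this quotation is our only gain over that argument, and it is a modest one.

**Keywords:** Affine Equivariance, Independent Component Model, Kurtosis, Matrix Pencil, Source Separation, Whitening.

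## 1 Introduction

Suppose that an observable $p$-vector has the form

$$\mathbf{x}=\mathbf{A}\mathbf{z}+\mathbf{b},$$

with an unknown full-rank $p\times p$ matrix $\mathbf{A}$, an unknown $p$-vector $\mathbf{b}$, and a latent vector $\mathbf{z}$ whose components are independent. The task of *independent component analysis (ICA)* is to recover $\mathbf{z}$ from $\mathbf{x}$; see Comon (1994) and Hyvärinen et al. (2001). Cardoso (1989) solved it with second and fourth moments, for components with distinct kurtoses. Oja et al. (2006, Theorem 2) extended his method to any two scatter matrices with the independence property, again for distinct kurtosis values.

In this note we give a self-contained proof of their theorem in a few lines. The idea is to transform the whole pencil $\mathbf{S}_2-\lambda\mathbf{S}_1$ of the two scatter matrices at once. The eigenvalues, their order and the eigenvectors can then be read from a single identity. The ingredients are not new. Whitening is used as in Cardoso (1989), and the pencil belongs to the generalized eigenvalue formulation of Parra and Sajda (2003) and Tyler et al. (2009). Our contribution is an arrangement of the two that needs no auxiliary result.

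Section 2 collects the definitions. Section 3 contains the model, the theorem and its proof, and a comparison with earlier proofs. Two examples follow in Section 4. We write $\mathbf{e}_i$ for the $i$th coordinate vector, $\mathbf{O}$ for an orthogonal matrix, and $\mathbf{J}$ for a diagonal matrix with diagonal entries $\pm1$. The symmetric inverse square root of a positive definite $\mathbf{S}$ is $\mathbf{S}^{-1/2}$.

## 2 Location and Scatter Functionals

### 2.1 Definitions

A *location vector* $\mathbf{T}$ and a *scatter matrix* $\mathbf{S}$ are functionals of the distribution of a random $p$-vector. Their values are $p$-vectors and symmetric positive definite $p\times p$ matrices, respectively. They are *affine equivariant*:

$$\mathbf{T}(\mathbf{A}\mathbf{x}+\mathbf{b})=\mathbf{A}\mathbf{T}(\mathbf{x})+\mathbf{b},\qquad \mathbf{S}(\mathbf{A}\mathbf{x}+\mathbf{b})=\mathbf{A}\mathbf{S}(\mathbf{x})\mathbf{A}'$$

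for every full-rank $\mathbf{A}$ and every $\mathbf{b}$. All functionals are assumed to exist at the distributions where they are evaluated.

### 2.2 The Independence Property

**Definition 1** *A scatter matrix has the independence property if its value is diagonal whenever its argument has independent components.*

The covariance matrix is one example. Another is the matrix of fourth moments

$$\mathrm{cov}_4(\mathbf{x})=\frac{1}{p+2}\,\mathrm{E}\left[r^2(\mathbf{x}-\mathrm{E}\mathbf{x})(\mathbf{x}-\mathrm{E}\mathbf{x})'\right],\qquad r^2=(\mathbf{x}-\mathrm{E}\mathbf{x})'[\mathrm{cov}(\mathbf{x})]^{-1}(\mathbf{x}-\mathrm{E}\mathbf{x}).$$

Indeed, let the components of $\mathbf{z}$ be independent, with mean zero, unit variance and fourth moments $\beta_i$. Then $\sum_k \mathrm{E}(z_k^2z_iz_j)$ equals $0$ for $i\ne j$ and $\beta_i+p-1$ for $i=j$, so that

$$\mathrm{cov}_4(\mathbf{z})=\frac{1}{p+2}\,\mathrm{diag}(\beta_1+p-1,\ldots,\beta_p+p-1). \tag{1}$$

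Other means and variances are handled by equivariance. Formula (1) is used only in the examples.

## 3 Recovering the Independent Components

### 3.1 Models

Fix a location vector $\mathbf{T}$ and two scatter matrices $\mathbf{S}_1$ and $\mathbf{S}_2$ with the independence property. Both matrices are diagonal at the sources. After shifting, rescaling and reordering the sources, one therefore arrives at the first of the following models of Oja et al. (2006).

**Definition 2** *Let $\mathbf{x}=\mathbf{A}\mathbf{z}+\mathbf{b}$, where $\mathbf{A}$ has full rank, $\mathbf{z}$ has independent components, and*

$$\mathbf{T}(\mathbf{z})=\mathbf{0},\qquad \mathbf{S}_1(\mathbf{z})=\mathbf{I},\qquad \mathbf{S}_2(\mathbf{z})=\mathbf{D}=\mathrm{diag}(d_1,\ldots,d_p).$$

*The model is called IC-I if $d_1\ge\cdots\ge d_p$, and IC-II if $d_1>\cdots>d_p$.*

The $d_i$ are the *kurtosis values* of the components. For a random vector $\mathbf{y}$, let $\mathbf{U}_2(\mathbf{y})$ be any orthogonal matrix whose $i$th column is an eigenvector of $\mathbf{S}_2(\mathbf{y})$ for its $i$th largest eigenvalue, counted with multiplicity.

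### 3.2 The Theorem and Its Proof

**Theorem 1** (Oja et al., 2006, Theorem 2) *Let $\mathbf{x}$ follow the model IC-II, and put*

$$\mathbf{y}=[\mathbf{S}_1(\mathbf{x})]^{-1/2}\mathbf{x},\qquad \mathbf{B}(\mathbf{x})=[\mathbf{U}_2(\mathbf{y})]'\,[\mathbf{S}_1(\mathbf{x})]^{-1/2}.$$

*Then, for every choice of $\mathbf{U}_2(\mathbf{y})$, there is a sign matrix $\mathbf{J}$ such that*

$$\mathbf{B}(\mathbf{x})\,(\mathbf{x}-\mathbf{T}(\mathbf{x}))=\mathbf{J}\mathbf{z}.$$

**Proof** Put $\mathbf{M}=[\mathbf{S}_1(\mathbf{x})]^{-1/2}\mathbf{A}$, so that $\mathbf{y}$ is a shift of $\mathbf{M}\mathbf{z}$. Equivariance gives $\mathbf{M}\mathbf{M}'=\mathbf{S}_1(\mathbf{y})=\mathbf{I}$ and then, for every $\lambda$,

$$\mathbf{S}_2(\mathbf{y})-\lambda\mathbf{I}=\mathbf{M}(\mathbf{D}-\lambda\mathbf{I})\mathbf{M}'. \tag{2}$$

As $\mathbf{M}$ is invertible, (2) is singular exactly at $\lambda=d_1,\ldots,d_p$. So the $i$th column $\mathbf{u}_i$ of $\mathbf{U}_2(\mathbf{y})$ has eigenvalue $d_i$, and (2) yields

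$$(\mathbf{D}-d_i\mathbf{I})\,\mathbf{M}'\mathbf{u}_i=\mathbf{0}.$$

The $d_j$ are distinct, so only the $i$th entry of $\mathbf{M}'\mathbf{u}_i$ can be nonzero. That entry is $\pm1$, because $\mathbf{u}_i'\mathbf{M}\mathbf{M}'\mathbf{u}_i=1$. Hence $[\mathbf{U}_2(\mathbf{y})]'\mathbf{M}=\mathbf{J}$. Since $\mathbf{T}(\mathbf{x})=\mathbf{b}$, we get $\mathbf{B}(\mathbf{x})(\mathbf{x}-\mathbf{T}(\mathbf{x}))=[\mathbf{U}_2(\mathbf{y})]'\mathbf{M}\mathbf{z}=\mathbf{J}\mathbf{z}$. $\quad Q.E.D.$

**Remark 1** *The proof also gives the stronger form in Remark 1 of Oja et al. (2006). There the positive definite functional $\mathbf{S}_2$ need only satisfy $\mathbf{S}_2(\mathbf{O}\mathbf{x}+\mathbf{b})\propto\mathbf{O}\mathbf{S}_2(\mathbf{x})\mathbf{O}'$ for orthogonal $\mathbf{O}$. The relation $\mathbf{M}\mathbf{M}'=\mathbf{I}$ came from $\mathbf{S}_1$ alone, so $\mathbf{S}_2(\mathbf{y})=\gamma\mathbf{M}\mathbf{D}\mathbf{M}'$ for some $\gamma>0$. Now repeat the proof with $\gamma\mathbf{D}$ in place of $\mathbf{D}$.*

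**Remark 2** *Identity (2) holds in the model IC-I as well, and its two sides have null spaces of equal dimension. Thus $\mathbf{u}_i$ still has eigenvalue $d_i$, and $\mathbf{M}'\mathbf{u}_i$ is a unit vector supported on $\{j:d_j=d_i\}$. In particular, if $d_i$ differs from all other kurtosis values, the $i$th component of $\mathbf{B}(\mathbf{x})(\mathbf{x}-\mathbf{T}(\mathbf{x}))$ is $\pm z_i$. For earlier results that allow ties, see Tyler et al. (2009).*

### 3.3 Discussion on Earlier Proofs

We know of three earlier routes to Theorem 1. Each uses the following fact or its analogue for nonsymmetric matrices.

> **(U)** Let $\boldsymbol{\Sigma}=\mathbf{O}\mathbf{L}\mathbf{O}'$, where $\mathbf{L}=\mathrm{diag}(l_1,\ldots,l_p)$ and $l_1>\cdots>l_p$. Then every orthogonal matrix of eigenvectors of $\boldsymbol{\Sigma}$, ordered by decreasing eigenvalue, has the form $\mathbf{O}\mathbf{J}$.

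The original proof starts from a singular value decomposition of $\mathbf{A}$. It expresses $\mathbf{S}_1(\mathbf{x})$, its inverse square root, $\mathbf{y}$ and $\mathbf{S}_2(\mathbf{y})$ through the three factors, and then identifies $\mathbf{U}_2(\mathbf{y})$. The last step is a tacit use of (U), and it is valid up to column signs. Our proof has neither the decomposition nor the computation of the square root. In fact, any $\mathbf{W}$ with $\mathbf{W}\mathbf{S}_1(\mathbf{x})\mathbf{W}'=\mathbf{I}$ could replace $[\mathbf{S}_1(\mathbf{x})]^{-1/2}$ in it.

The second route rests on the similarity $[\mathbf{S}_1(\mathbf{x})]^{-1}\mathbf{S}_2(\mathbf{x})=(\mathbf{A}')^{-1}\mathbf{D}\mathbf{A}'$. Oja et al. (2006, Section 3.3) credit this eigenvalue formulation to Tyler; see also Parra and Sajda (2003) and Tyler et al. (2009). To reach Theorem 1, one checks that the rows of $\mathbf{B}(\mathbf{x})$ are eigenvectors of this matrix, invokes their uniqueness up to scale, and then determines the scales. In (2) the pencil is taken after whitening, so no passage between two eigenvalue problems is needed.

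The third route is the shortest known to us. One notes that $\mathbf{M}$ is orthogonal, recognizes $\mathbf{S}_2(\mathbf{y})=\mathbf{M}\mathbf{D}\mathbf{M}'$ as a spectral decomposition, and quotes (U). This is the usual justification of Cardoso's method (see Miettinen et al., 2015, Theorem 1 and Section 5.2), and it applies equally to general scatter matrices. Section 4.1 shows that (U) is itself a special case of Theorem 1, so this route reduces the theorem to one of its own instances. Our proof settles that instance along the way, using only the cancellation of an invertible matrix and the null space of a diagonal one.

The third route is the closest to ours, and our advantage over it is small. It consists in needing fewer facts. A reader who counts the textbook fact (U) as free will find our proof no shorter, and writing out a proof of (U) within that route leads to a similar argument. We do not claim an essentially different proof.

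## 4 Two Examples

In both examples $\mathbf{T}$ is the mean vector, $\mathbf{S}_1=\mathrm{cov}$ and $\mathbf{S}_2=\mathrm{cov}_4$.

### 4.1 Example: Uniqueness of Eigenvectors

We deduce (U) from Theorem 1. Given $\boldsymbol{\Sigma}=\mathbf{O}\mathbf{L}\mathbf{O}'$ as in (U), choose $t$ so that $\beta_i=l_i+t\ge1$ for all $i$. Let $z_1,\ldots,z_p$ be independent, where $z_i$ takes each of the values $\pm\sqrt{\beta_i}$ with probability $1/(2\beta_i)$ and is $0$ otherwise. Then $z_i$ has mean zero, unit variance and fourth moment $\beta_i$. By (1), the vector $\mathbf{x}=\mathbf{O}\mathbf{z}$ follows the model IC-II, with

$$\mathbf{S}_1(\mathbf{x})=\mathbf{I},\qquad \mathbf{S}_2(\mathbf{x})=\frac{\boldsymbol{\Sigma}+(t+p-1)\mathbf{I}}{p+2}.$$

Any ordered orthogonal eigenvector matrix $\mathbf{U}$ of $\boldsymbol{\Sigma}$ is therefore an admissible choice of $\mathbf{U}_2(\mathbf{y})$. Theorem 1 gives $\mathbf{U}'\mathbf{O}\mathbf{z}=\mathbf{J}\mathbf{z}$. Multiplying on the right by $\mathbf{z}'$ and taking expectations gives $\mathbf{U}'\mathbf{O}=\mathbf{J}$, that is, $\mathbf{U}=\mathbf{O}\mathbf{J}$.

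### 4.2 Example: A Normal Mixture

Let $p\ge2$, and let $\mathbf{x}$ be a mixture of $N_p(\boldsymbol{\mu}_1,\boldsymbol{\Sigma})$ and $N_p(\boldsymbol{\mu}_2,\boldsymbol{\Sigma})$ with weights $1-\epsilon$ and $\epsilon$. Assume that $0<\epsilon<1$, $\boldsymbol{\Sigma}$ is positive definite and $\boldsymbol{\delta}=\boldsymbol{\mu}_2-\boldsymbol{\mu}_1\neq\mathbf{0}$. Write $c=\|\boldsymbol{\Sigma}^{-1/2}\boldsymbol{\delta}\|$ and $q=\epsilon(1-\epsilon)$, and choose $\mathbf{O}$ with $\mathbf{O}\boldsymbol{\Sigma}^{-1/2}\boldsymbol{\delta}=c\,\mathbf{e}_p$.

The components of $\mathbf{O}\boldsymbol{\Sigma}^{-1/2}(\mathbf{x}-\mathrm{E}\mathbf{x})$ are independent, and the first $p-1$ are standard normal. The last one is Fisher's discriminant score $\boldsymbol{\delta}'\boldsymbol{\Sigma}^{-1}(\mathbf{x}-\mathrm{E}\mathbf{x})/c$. It is the sum of a standard normal variable and $c$ times an independent centred Bernoulli variable. Its variance is thus $1+c^2q$ and its fourth cumulant is $c^4q(1-6q)$. By (1), the normal components have kurtosis value $1$, and the standardized score has kurtosis value

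$$1+\frac{c^4q(1-6q)}{(p+2)(1+c^2q)^2}.$$

For $p\ge3$ there are ties, and Theorem 1 does not apply. By Remark 2, however, $\mathbf{B}(\mathbf{x})$ still returns the standardized score up to sign. It appears as the first component if $q<1/6$ and as the last one if $q>1/6$. This phenomenon is known; see Oja et al. (2006, Section 4.2), Tyler et al. (2009) and Peña et al. (2010).
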